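# The Optimal Rate of Cooperative Robust Output Regulation with Communication Delay and a Given Number of Exchanged Signals

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lu and Huang solved the cooperative robust output regulation problem with input and communication delays by a low gain design, which prescribes no convergence rate. We determine the best possible rate. The followers are minimal single-input single-output systems with no zeros at the leader's modes, and the leader $\dot v=Sv$ is observable with imaginary spectrum. All followers run one linear time-invariant law and broadcast $d$ scalar signals with a known common delay $\tau$. The law must serve every network whose grounded Laplacian has its spectrum in a given interval with endpoint ratio $\kappa$. We show that the supremum of the achievable rates is given by a finite-dimensional matrix problem that involves neither the plant nor the input delay. It is at most $g/\tau$, where $g=\log\frac{\sqrt\kappa+1}{\sqrt\kappa-1}$, with equality exactly when $d$ is at least the degree of the minimal polynomial of $e^{\tau S}$. For a polynomial leader of order $q\ge d$, it is asymptotic to $dg/(q\tau)$ as $\kappa\to\infty$. If the error estimate must be uniform in the network size, the ceiling $g/\tau$ also holds for nonlinear, time-varying and network-specific protocols.

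## 1. INTRODUCTION

The subject of this paper is the multi-agent system studied by Lu and Huang [1]:

$$
\begin{aligned}
\dot x_i(t)&=\bar A_ix_i(t)+\bar B_iu_i(t-\tau_{con})+\bar E_iv(t),\qquad y_i=\bar C_ix_i,\\
\dot v(t)&=Sv(t),\qquad y_0=-Fv,\qquad e_i=y_i-y_0,\qquad i=1,\dots,N.
\end{aligned}\tag{1}
$$

Here $x_i\in\mathbb R^n$ is the state of the $i$th uncertain follower, $v\in\mathbb R^q$ is the state of the leader, and $\tau_{con}\ge0$ is the input delay.

Follower $i$ broadcasts a signal $b_i(t)\in\mathbb R^d$, and the leader broadcasts $b_0=Rv$ for a matrix $R$ chosen by the designer. With edge weights $a_{ij}\ge0$ and communication delay $\tau>0$, follower $i$ receives

$$
r_i(t)=\sum_{j=0}^Na_{ij}\big(b_i(t-\tau)-b_j(t-\tau)\big).\tag{2}
$$

The virtual regulated output of [1] is the case $b_i=y_i$. A *law with $d$ signals* has the form

$$
\dot z_i=\mathcal D_1\operatorname{col}(\zeta_i,r_i),\qquad u_i=\mathcal D_2\operatorname{col}(\zeta_i,r_i),\qquad b_i=\mathcal D_3\zeta_i,\tag{3}
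$$

where $\zeta_i=\operatorname{col}(z_i,x_i,y_i)$. Each $\mathcal D_k$ is a finite sum of real matrices times pointwise delays, and is the same for all followers. The dimension of $z_i$ is unrestricted. Unlike the general law of [1], this class does not let controller states cross an edge instantaneously.

In [1] regulation is achieved for all delays by making the gain small. This leaves open how much faster a better law could be, and how much it would have to communicate. We answer both questions for single-input single-output followers and for laws that must serve all networks with spectrum in a given interval. Theorem 4.1 gives the optimal rate for every $d$. Theorem 4.2 gives the exact number of signals beyond which further signals are useless, and the loss when there are fewer. Theorem 4.3 extends the ceiling to arbitrary causal protocols. Corollary 4.1 bounds the rate of the two laws of [1], whatever their gains.

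The closest earlier results concern discrete time. The factor $\rho=(\sqrt\kappa-1)/(\sqrt\kappa+1)$ is that of the heavy ball method [2]. It governs consensusability with dynamic filters [3], and it arises in the gain margin problem, which was solved by conformal mapping in [4]. Wu, Petersen and Shames [5] obtained the factor $\rho^{1/q}$ for gradient methods that track a polynomial of degree $q-1$. This is a discrete-time, one-signal counterpart of Theorem 4.2(iii). For delayed networks, [6] gives delay bounds for low gain protocols, and [7] optimizes static gains and the architecture for speed. We know of no earlier result that gives the optimal rate as a function of the number of signals.

Our lower bound combines the conformal map of [4] with the scaling of a spectral radius to a norm due to Bercovici, Foias and Tannenbaum [8]. Our design is a distributed observer [9] built from the heavy ball recursion and a Nevanlinna–Pick interpolant [10].

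Section 2 states the problem. Section 3 develops the lower bound, and Section 4 proves the main results. Section 5 gives examples, and Section 6 concludes.

**Notation.** We write $\jmath=\sqrt{-1}$, $\|\cdot\|$ for the Euclidean or spectral norm, $p_X(s)=\det(sI-X)$, and $\Pi_\alpha=\{s:\operatorname{Re}s\ge-\alpha\}$. The vector of ones is $\mathbf 1$, and $U$ is the strictly upper triangular matrix of ones.

## 2. Problem formulation and preliminaries

Let $w$ collect the deviations of $(\bar A_i,\bar B_i,\bar C_i,\bar E_i)$ from their nominal values $(A,B,C,E_i)$. Let $H$ be the $N\times N$ grounded Laplacian, with $H_{ii}=\sum_{j=0}^Na_{ij}$ and $H_{ij}=-a_{ij}$ for $i\ne j$, where $a_{ii}=0$. Then

$$r(t)=(H\otimes I_d)(b-\mathbf 1\otimes b_0)(t-\tau).$$

**Definition 2.1.** A law *achieves the rate* $\alpha>0$ on a network if it has the following two properties.

**Property 2.1.** Every characteristic root of the nominal closed loop satisfies $\operatorname{Re}s\le-\alpha$.

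**Property 2.2.** For all $w$ in a neighborhood $W$ of $0$ and all initial data, $e_i(t)\to0$ for every $i$.

We use three assumptions.

**Assumption 2.1.** The signals $u_i$ and $y_i$ are scalar, and $(A,B,C)$ is controllable and observable. We write $C(sI-A)^{-1}B=\beta(s)/p_A(s)$.

**Assumption 2.2.** The spectrum of $S$ is imaginary, and $(F,S)$ is observable.

**Assumption 2.3.** The polynomials $\beta$ and $p_S$ are coprime.

**Remark 2.1.** Assumption 2.3 is the rank condition of [1]. Assumption 2.2 makes $S$ nonderogatory. In contrast with [1], $A$ may have eigenvalues with positive real parts.

Fix $0<h<c$ and put

$$
\mathcal I=[c-h,c+h],\qquad \kappa=\frac{c+h}{c-h},\qquad \rho=\frac{\sqrt\kappa-1}{\sqrt\kappa+1},\qquad g=\log\frac1\rho .
$$

Then $\rho+1/\rho=2c/h$. Let $\mathbb G$ be the class of all networks, of any size, with $\sigma(H)\subset\mathcal I$.

The class contains the paths $\mathcal P_N$, in which consecutive followers are joined in both directions with weight $h/2$ and the leader weights make every $H_{ii}$ equal to $c$. Their eigenvalues $c-h\cos\frac{k\pi}{N+1}$, $1\le k\le N$, are dense in $\mathcal I$ as $N$ varies.

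For $\alpha>0$, let $\mathcal M_d(\alpha)$ be the set of real $q\times q$ matrices $\Sigma$ such that

$$
p_\Sigma=p_S,\qquad Y:=\Sigma+\Sigma^T+2\alpha I\succeq0,\qquad \operatorname{rank}Y\le d .
$$

Define

$$
\mu_d(\alpha)=\min_{\Sigma\in\mathcal M_d(\alpha)}\big\|e^{\tau(\Sigma+\alpha I)}\big\|,\qquad
\alpha_d=\sup\{\alpha>0:\rho\,\mu_d(\alpha)<1\}.\tag{4}
$$

Apart from $d$ and $\kappa$, the number $\alpha_d$ depends only on $p_S$ and $\tau$. We write $\alpha_d(p_S,\tau)$ when these vary.

**Lemma 2.1.** Let the roots $s_1,\dots,s_q$ of $p_S$ be imaginary, and let $\bar\omega=\max|s_k|$.

(i) Every real symmetric matrix with all diagonal entries $2\alpha$ equals $\Sigma+\Sigma^T+2\alpha I$ for some real $\Sigma$ with $p_\Sigma=p_S$.

(ii) $\mathcal M_d(\alpha)$ is nonempty and compact, and its elements satisfy $\|\Sigma+\alpha I\|\le\bar\omega+3q\alpha$.

(iii) $\mu_1(\alpha)=\|\exp\tau(\operatorname{diag}(s_k)+\alpha I+2\alpha U)\|$.

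*Proof.* (i) Call the matrix $Y$. Partition it into blocks of size one for the zero roots and of size two for the pairs $\pm\jmath\omega$. Take $\Sigma$ block upper triangular, agreeing with $Y$ above the diagonal blocks. Its diagonal blocks are $0$ or

$$
\begin{pmatrix}0&y/2+k\\ y/2-k&0\end{pmatrix},\qquad k=\sqrt{\omega^2+y^2/4},
$$

where $y$ is the off-diagonal entry of the corresponding block of $Y$.

(ii) Part (i) with $Y=2\alpha\mathbf 1\mathbf 1^T$ gives an element, and the set is closed. In a complex Schur basis, $\Sigma$ is $\operatorname{diag}(s_k)$ plus the strictly upper triangular part of $Y$. That part has norm at most $\|Y\|_F\le\operatorname{tr}Y=2q\alpha$.

(iii) In the same basis, $Y$ has rank one and diagonal $2\alpha$. A diagonal unitary change of basis turns it into $2\alpha\mathbf 1\mathbf 1^T$. ∎

## 3. A general framework

With $X_i=\operatorname{col}(x_i,z_i)$, a nominal follower and its law form the retarded system

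$$\dot X_i=\mathbf AX_i+\mathbf Br_i+\operatorname{col}(E_i,0)v,\qquad b_i=\mathbf CX_i.$$

The symbols $\mathbf A(s),\mathbf B(s),\mathbf C(s)$ are real combinations of exponentials $e^{-ts}$ with $t\ge0$, so they are bounded on every $\Pi_\alpha$. Triangularizing $H$ shows that the closed-loop characteristic function is the product, over the eigenvalues $\lambda$ of $H$, of

$$
\chi(s,\lambda)=\det\big(sI-\mathbf A(s)-\lambda e^{-\tau s}\mathbf B(s)\mathbf C(s)\big).\tag{5}
$$

The first lemma is a form of the internal model principle.

**Lemma 3.1.** Under Assumption 2.2, suppose that a law achieves the rate $\alpha$ on every $\mathcal P_N$. Then $\chi(s,\lambda)\ne0$ for $\operatorname{Re}s>-\alpha$ and $\lambda\in\mathcal I$, and $p_S$ divides $\chi(\cdot,0)$.

*Proof.* The first claim follows from Hurwitz's theorem and the density of the path eigenvalues.

The steady-state error is affine in $(\bar E_1,\dots,\bar E_N)$, and it vanishes on an open set by Property 2.2. It therefore vanishes when all $\bar E_i=0$.

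Let $\lambda=c-h\cos\frac{\pi}{N+1}$, and let $\ell$ be the corresponding positive eigenvector of $H$, scaled so that $\ell^T\mathbf 1=1$. Then $X=\sum\ell_iX_i$ satisfies

$$
\dot X=\mathbf AX+\lambda\mathbf B(\mathbf CX-Rv)(t-\tau),
$$

and its output $(C,0)X$ tracks $y_0$.

By observability, $Rv$ is a vector of linear combinations of derivatives of $y_0$. By Cramer's rule, the transfer function from $y_0$ to the output has the form $\lambda n(s,\lambda)/\chi(s,\lambda)$, where $n$ is entire in $s$ and polynomial in $\lambda$.

The signal $y_0$ ranges over all solutions of $p_S(d/dt)y=0$. Tracking thus implies that $p_S$ divides $\chi(\cdot,\lambda)-\lambda n(\cdot,\lambda)$. This is a finite set of polynomial identities in $\lambda$, valid for infinitely many $\lambda$. Hence it holds at $\lambda=0$. ∎

We need the matrix spectral factorization theorem [11]: *if $Q$ is a measurable Hermitian matrix function on the boundary of a half-plane with $I\preceq Q\preceq MI$, then $Q=D^*D$ almost everywhere, with $D$ and $D^{-1}$ bounded and holomorphic inside. The factor $D$ is unique up to a constant unitary left factor.*

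**Lemma 3.2.** Let $\chi$ have the form (5), where $\mathbf B$ has $d$ columns, and suppose that $\chi\ne0$ on $\Pi_\alpha\times\mathcal I$. Let $p$ be a real monic polynomial that divides $\chi(\cdot,0)$ and has all its roots in $\operatorname{Re}s>-\alpha$. Then there is a real matrix $\Sigma$ with $p_\Sigma=p$ such that $\Sigma+\Sigma^T+2\alpha I$ is positive semidefinite of rank at most $d$, and

$$\rho\,\|e^{\tau(\Sigma+\alpha I)}\|<1.$$

*Proof.* **Step 1: mapping to the disc.** Define the $d\times d$ function

$$
T(s)=e^{-\tau s}\mathbf C\big(sI-\mathbf A-ce^{-\tau s}\mathbf B\mathbf C\big)^{-1}\mathbf B .
$$

It is holomorphic on $\Pi_\alpha$, and $e^{\tau s}T(s)\to0$ as $|s|\to\infty$ there. Moreover,

$$
\chi(s,\lambda)=\chi(s,c)\det\big(I-(\lambda-c)T(s)\big).\tag{6}
$$

Hence the eigenvalues of $-hT(s)$ lie in $\Omega=\mathbb C\setminus((-\infty,-1]\cup[1,\infty))$.

Let $f$ be the conformal map of $\Omega$ onto the unit disc that inverts $z\mapsto2z/(1+z^2)$. Using the holomorphic functional calculus, put

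$$\Phi(s)=f(-hT(s)),\qquad \Psi(s)=e^{\tau(s+\alpha)}\Phi(s).$$

The set $T(\Pi_\alpha)\cup\{0\}$ is compact, and $f(0)=0$. Therefore $\Psi$ is bounded on $\Pi_\alpha$, and the spectral radius of $\Phi$ is at most some $\theta_0<1$ there.

From $-hT=2\Phi(I+\Phi^2)^{-1}$ we get

$$
I+cT=\rho^{-1}(\rho I-\Phi)(I-\rho\Phi)(I+\Phi^2)^{-1}.
$$

By (6), $p$ divides $\det(\rho I-\Phi)$.

**Step 2: scaling.** Fix $\theta\in(\theta_0,1)$. On the line $\operatorname{Re}s=-\alpha$, the matrices $\Psi(s)$ are bounded and have spectral radius at most $\theta_0$. So

$$Q=\sum_{k\ge0}\theta^{-2k}(\Psi^k)^*\Psi^k$$

converges uniformly there. It satisfies $I\preceq Q\preceq MI$ and $\Psi^*Q\Psi\preceq\theta^2Q$.

Factor $Q=D^*D$, with $D$ positive definite at one real interior point. Uniqueness gives $D(\bar s)=\overline{D(s)}$. The function $\tilde\Psi=D\Psi D^{-1}$ then has the same symmetry, and its $H^\infty$ norm is at most $\theta$. Furthermore, $p$ divides the determinant of

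$$
\Theta(s)=\rho I-e^{-\tau(s+\alpha)}\tilde\Psi(s).
$$

This determinant tends to $\rho^d$ as $s\to+\infty$, so it is not identically zero.

**Step 3: an energy inequality.** Let $s_0$ be a root of $p$ of multiplicity $k$. Consider the solutions of $\Theta(d/dt)y=0$ of the form $e^{s_0t}$ times a vector polynomial. By the local Smith form, they form a space whose dimension is the order of $\det\Theta$ at $s_0$, which is at least $k$.

This space is invariant under differentiation. Choose an invariant subspace of dimension $k$, real if $s_0$ is real, and choose conjugate subspaces at conjugate roots. Together they give real matrices $\Gamma$, with $d$ rows, and $\Sigma$, with $p_\Sigma=p$, such that $\xi\mapsto\Gamma e^{t\Sigma}\xi$ maps injectively into the solutions.

Put $\eta(t)=\Gamma e^{t(\Sigma+\alpha I)}\xi$. This function is square integrable on $(-\infty,0]$. Choose the coordinates of $\xi$ so that $\int_{-\infty}^0\|\eta\|^2=\|\xi\|^2$. By time invariance,

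$$
\int_{-\infty}^t\|\eta\|^2=\|e^{t(\Sigma+\alpha I)}\xi\|^2 .\tag{7}
$$

Differentiating at $t=0$ gives $\Sigma+\Sigma^T+2\alpha I=\Gamma^T\Gamma$.

Let $\mathcal K$ be the causal operator with transfer function $\tilde\Psi(s-\alpha)$. Its $L^2$ gain is at most $\theta$. The equation $\Theta(d/dt)y=0$ reads $\rho\,\eta(t)=(\mathcal K\eta)(t-\tau)$. By causality,

$$
\rho^2\int_{-\infty}^\tau\|\eta\|^2=\int_{-\infty}^0\|\mathcal K\eta\|^2\le\theta^2\|\xi\|^2 .
$$

Together with (7), this gives $\rho\|e^{\tau(\Sigma+\alpha I)}\|\le\theta<1$. ∎

**Remark 3.1.** Step 3 explains (4). Encode the leader's motion in $d$ signals and weight their past by $e^{\alpha t}$. For every motion, the share of the weighted energy that is older than $\tau$ must exceed $\rho^2$.

## 4. Main result

Two further lemmas show that the condition of Lemma 3.2 is also sufficient.

**Lemma 4.1.** Under Assumption 2.2, suppose that $\rho\mu_d(\alpha)<1$. Then there are $\Gamma\in\mathbb R^{d\times q}$ and $L\in\mathbb R^{q\times d}$ such that, on every network in $\mathbb G$, the system

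$$
\begin{aligned}
\dot\xi_i&=(S-L\Gamma)\xi_i+L\big[(1+\rho^2)b_i(t-\tau)-\rho^2\Gamma e^{\tau S}\tilde\xi_i(t-\tau)-\tfrac{2\rho}{h}r_i(t)\big],\\
\dot{\tilde\xi}_i&=(S-L\Gamma)\tilde\xi_i+Lb_i(t-\tau),\qquad b_i=\Gamma e^{\tau S}\xi_i,\qquad b_0=\Gamma v,
\end{aligned}\tag{8}
$$

has no characteristic root in $\Pi_\alpha$, and $\xi_i(t)-v(t-\tau)\to0$.

*Proof.* Take a minimizer $\Sigma$ in (4), and write $\Sigma+\Sigma^T+2\alpha I=\Gamma^T\Gamma$ with $\Gamma\in\mathbb R^{d\times q}$.

There are matrices similar to $S$ arbitrarily close to $\Sigma$. To obtain them, link the real Jordan blocks of $\Sigma$ that belong to the same eigenvalue by small entries. For such a matrix and the same $\Gamma$, the solution of the Lyapunov equation is close to $I$. After a change of coordinates, with $S_\alpha=S+\alpha I$, we obtain $\Gamma$ and $P\succ0$ with

$$
S_\alpha^TP+PS_\alpha=\Gamma^T\Gamma,\qquad \rho^2e^{\tau S_\alpha^T}Pe^{\tau S_\alpha}\prec P .
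$$

In particular, $(\Gamma,S)$ is observable.

Choose $\theta\in(0,1)$ so that $\Lambda=P-(\rho/\theta)^2e^{\tau S_\alpha^T}Pe^{\tau S_\alpha}\succ0$. Put

$$
\Gamma_1=(\rho/\theta)\Gamma e^{\tau S_\alpha},\qquad L=\Lambda^{-1}\Gamma^T,\qquad A_L=S_\alpha-L\Gamma .
$$

Then $S_\alpha^T\Lambda+\Lambda S_\alpha=\Gamma^T\Gamma-\Gamma_1^T\Gamma_1$, and hence

$$A_L^T\Lambda+\Lambda A_L=-\Gamma^T\Gamma-\Gamma_1^T\Gamma_1.$$

Since $(\Gamma,A_L)$ is observable, $A_L$ is Hurwitz. Along $\dot x=A_Lx+Lu$,

$$
\tfrac{d}{dt}x^T\Lambda x=-\|\Gamma x\|^2-\|\Gamma_1x\|^2+2u^T\Gamma x\le\|u\|^2-\|\Gamma_1x\|^2 .
$$

So $\Gamma_1(sI-A_L)^{-1}L$ has $H^\infty$ norm at most one. Consequently, the function

$$
\Phi(s):=\rho e^{-\tau s}\Gamma e^{\tau S}(sI-S+L\Gamma)^{-1}L=\theta e^{-\tau(s+\alpha)}\Gamma_1\big((s+\alpha)I-A_L\big)^{-1}L
$$

has norm at most $\theta$ on $\Pi_\alpha$.

The functions $\xi_i(t)=\tilde\xi_i(t)=v(t-\tau)$ solve (8), because they give $b_i=b_0$ and $r_i=0$. Deviations from them obey the homogeneous system.

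Write an eigenvalue of $H$ as $\lambda=c-h\cos\vartheta$ with $\vartheta$ real. Then $1+\rho^2-2\rho\lambda/h=2\rho\cos\vartheta$, and the corresponding characteristic factor is

$$
p_{S-L\Gamma}(s)^2\det\big(I-2\cos\vartheta\,\Phi+\Phi^2\big)=p_{S-L\Gamma}(s)^2\det(I-e^{\jmath\vartheta}\Phi)\det(I-e^{-\jmath\vartheta}\Phi).
$$

It has no zero in $\Pi_\alpha$. ∎

The next lemma is a standard stabilization argument, in the spirit of [12].

**Lemma 4.2.** Under Assumptions 2.1 to 2.3, for every $\alpha>0$ there is a finite-dimensional controller with input $\varepsilon_i(t)=e_i(t-\tau)+\delta_i(t)$ and output $u_i$ that has the following properties. The nominal local loop has no root in $\Pi_\alpha$. For all sufficiently small perturbations of the follower, $e_i\to0$ whenever $\delta_i\to0$.

*Proof.* Put

$$
f_1=\frac{p_A}{(s+\alpha+1)^n},\qquad f_2=\frac{p_S}{(s+\alpha+1)^q},\qquad f_3=\frac{\beta\,e^{-(\tau+\tau_{con})s}}{(s+\alpha+1)^n}.
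$$

Since $\beta$ and $p_Ap_S$ are coprime, Hermite interpolation gives a real rational $X_1$, bounded on $\Pi_\alpha$, such that $(1-f_3X_1)/(f_1f_2)$ is holomorphic on $\Pi_\alpha$. This quotient tends to $1$ at infinity, so it is a uniform limit of real rational functions bounded on $\Pi_\alpha$. Choose one of them, $X_2$, with

$$|f_1f_2X_2+f_3X_1-1|<\tfrac12\quad\text{on }\Pi_\alpha.$$

Then $X_2(\infty)\ne0$.

Connect minimal realizations of $1/f_2$, $X_1$ and $-1/X_2$ in series. The characteristic function of the loop is $f_1f_2X_2+f_3X_1$ times a polynomial without zeros in $\Pi_\alpha$. Thus it has no zero there, and exponential stability persists under small perturbations.

The first block has the form $\dot z=G_1z+G_2\varepsilon_i$, with $(G_1,G_2)$ controllable and $p_{G_1}=p_S$. For $\delta_i=0$, its steady state $z=Zv$, $\varepsilon_i=Jv$ satisfies $ZS=G_1Z+G_2J$. This equation forces $J=0$ by [13, Lemma 1.27]. An input $\delta_i\to0$ does not change the limit. ∎

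**Theorem 4.1.** Let Assumptions 2.1 to 2.3 hold, and let $d\ge1$, $\tau>0$ and $\tau_{con}\ge0$.

(i) If $0<\alpha<\alpha_d$, then a single law with $d$ signals achieves the rate $\alpha$ on every network in $\mathbb G$. The set $W$ can be taken as a product of $N$ copies of a neighborhood that does not depend on the network.

(ii) If a law with $d$ signals achieves the rate $\alpha$ on every path $\mathcal P_N$, then $\alpha\le\alpha_d$.

*Proof.* (i) Choose $\alpha'>\alpha$ with $\rho\mu_d(\alpha')<1$, and apply Lemmas 4.1 and 4.2 with $\alpha'$. Feed the local controller with $\varepsilon_i(t)=y_i(t-\tau)+F\xi_i(t)$. Then

$$\delta_i(t)=F\big(\xi_i(t)-v(t-\tau)\big)\to0.$$

The closed loop is the cascade of (8), which does not involve the plants, and $N$ separate local loops. Both properties follow.

(ii) By Lemma 3.1, every $\alpha'\in(0,\alpha)$ satisfies the hypotheses of Lemma 3.2 with $p=p_S$. Hence $\rho\mu_d(\alpha')<1$. ∎

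**Remark 4.1.** Complex spectra can be handled in the same way. Replace $\mathcal I$ by the disc $|\lambda-c|\le h$, and put $\rho=h/c$. Every digraph with a spanning tree rooted at the leader has its spectrum in some such disc. The supremum of the rates that one law achieves on the whole class is again (4).

For the lower bound, the class still contains the paths. It also contains the directed cycles with edge weight $h'\le h$ and leader weights $c-h'$, whose eigenvalues are dense in the disc. Thus Lemma 3.1 holds for the disc. In Step 1 of Lemma 3.2 take $\Phi=-hT$, which has spectral radius less than one and gives $I+cT=\rho^{-1}(\rho I-\Phi)$. Steps 2 and 3 are unchanged.

For the design, delete $\tilde\xi_i$ and replace the bracket in (8) by $b_i(t-\tau)-r_i(t)/c$. The characteristic factor becomes $p_{S-L\Gamma}(s)\det\big(I-\frac{c-\lambda}{h}\Phi\big)$, which has no zero in $\Pi_\alpha$.

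For the two laws of [1], the input delay also enters the bound.

**Corollary 4.1.** Let Assumptions 2.1 and 2.2 hold, and put $\bar\tau=\tau+\tau_{con}$. Suppose that the state feedback law (8) or the output feedback law (9) of [1], with any fixed gains, achieves the rate $\alpha$ on every $\mathcal P_N$. Then:

(i) $(\alpha+\operatorname{Re}s_0)\bar\tau\le g$ for every eigenvalue $s_0$ of $A$ or $S$;

(ii) $\alpha\le\alpha_1(p,\bar\tau)$ for every nonconstant real monic factor $p$ of $p_Ap_S$ whose roots are imaginary.

*Proof.* By the proofs of Lemmas 4.3 and 4.4 of [1], each eigenvalue $\lambda$ of $H$ contributes to either closed loop a factor

$$
\det\left(sI-\begin{pmatrix}A&0\\G_2C&G_1\end{pmatrix}-\lambda e^{-\bar\tau s}\begin{pmatrix}B\\0\end{pmatrix}K\right),
$$

where $K$ is a row vector. This has the form (5) with $d=1$ and delay $\bar\tau$, and it equals $p_Ap_S$ at $\lambda=0$. By Hurwitz's theorem, Lemma 3.2 applies with every $\alpha'\in(0,\alpha)$, which gives (ii).

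Claim (i) is trivial if $\operatorname{Re}s_0\le-\alpha$. Otherwise take for $p$ the real minimal polynomial of $s_0$, and bound the norm in Lemma 3.2 below by the spectral radius. ∎

In particular, for these laws on this class of networks, the assumption in [1] that $A$ has no unstable eigenvalue cannot be relaxed beyond $\operatorname{Re}s_0<g/\bar\tau$.

We now evaluate $\alpha_d$.

**Theorem 4.2.** Let Assumption 2.2 hold, let $\bar\omega$ be the spectral radius of $S$, and let $d_*$ be the degree of the minimal polynomial of $e^{\tau S}$.

(i) $\ \min\{1,d/q\}\,g\le\tau\alpha_d\le g$.

(ii) $\ \tau\alpha_d=g$ if and only if $d\ge d_*$.

(iii) If $d\le q$ and $\delta:=\tau\bar\omega+3qg<\log2$, then

$$
\frac dq\,g\le\tau\alpha_d\le\frac dq\cdot\frac{e^{2g}-1}{2(2-e^\delta)^2}.
$$

In particular, if $S$ is nilpotent and $d\le q$, then $\alpha_d\sim dg/(q\tau)\sim2d/(q\tau\sqrt\kappa)$ as $\kappa\to\infty$.

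*Proof.* (i) The spectral radius of $e^{\tau(\Sigma+\alpha I)}$ is $e^{\tau\alpha}$, which gives the upper bound.

For the lower bound we may assume $d\le q$. Every real symmetric matrix is orthogonally similar to one with constant diagonal. Hence there is a matrix $Y$ with diagonal $2\alpha$ that equals $2\alpha q/d$ times an orthogonal projection of rank $d$. Lemma 2.1(i) gives a corresponding $\Sigma\in\mathcal M_d(\alpha)$, and

$$\|e^{\tau(\Sigma+\alpha I)}\|\le e^{\tau\|Y\|/2}=e^{\tau\alpha q/d}.$$

(ii) For an eigenvalue $\zeta$ of $e^{\tau S}$, let $\nu_\zeta$ be the largest multiplicity of a root $s_0$ of $p_S$ with $e^{\tau s_0}=\zeta$. Since $S$ is nonderogatory, $d_*=\sum_\zeta\nu_\zeta$.

(If part.) For $1\le k\le\nu_\zeta$, form the group of distinct roots $s_0$ that have multiplicity at least $k$ and satisfy $e^{\tau s_0}=\zeta$. These $d_*$ groups partition the roots, counted with multiplicity.

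If $\zeta=\pm1$, the group is closed under conjugation. Lemma 2.1(i) with $Y=2\alpha\mathbf 1\mathbf 1^T$ gives a real block with these simple eigenvalues. The exponential of $\tau$ times this block is $\pm I$.

If $\zeta$ is not real, put $Z=\operatorname{diag}(s_0)+2\alpha U$ over the group. Then $Z+Z^*+2\alpha I$ is positive semidefinite of rank one, and $e^{\tau Z}=\zeta I$. The real form of $Z$ is unitarily similar to $Z\oplus\bar Z$. It accounts for the group and its conjugate with rank two.

The direct sum $\Sigma$ of all these blocks lies in $\mathcal M_{d_*}(\alpha)$, and $e^{\tau\Sigma}$ is orthogonal. Hence $\mu_d(\alpha)=e^{\tau\alpha}$ for all $\alpha$ when $d\ge d_*$.

(Only if part.) Suppose that $\alpha_d=g/\tau$. Choose $\alpha^{(k)}\to g/\tau$ and $\Sigma_k\in\mathcal M_d(\alpha^{(k)})$ with $\|e^{\tau\Sigma_k}\|<e^{g-\tau\alpha^{(k)}}$. By Lemma 2.1(ii), a subsequence converges to some $\Sigma\in\mathcal M_d(g/\tau)$.

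The matrix $V=e^{\tau\Sigma}$ has norm at most one and determinant one, so it is orthogonal. Therefore $\Sigma$ is diagonalizable, and both $\Sigma$ and $\Sigma^T$ commute with $V$. It follows that $Y=\Sigma+\Sigma^T+(2g/\tau)I$ is block diagonal with respect to the orthogonal eigenspaces of $V$.

The eigenspace of $\zeta$ contains an eigenspace of $\Sigma$ of dimension $\nu_\zeta$, on which $x^*Yx=(2g/\tau)\|x\|^2$. Thus

$$d\ge\operatorname{rank}Y\ge\sum_\zeta\nu_\zeta=d_*.$$

(iii) Let $\rho\mu_d(\alpha)<1$. Take a minimizer $\Sigma$ and write $Y=\Gamma^T\Gamma$. Then $\|\Gamma\|^2\ge\operatorname{tr}Y/d=2\alpha q/d$. Since $\tau\alpha<g$, Lemma 2.1(ii) gives $\tau\|\Sigma+\alpha I\|\le\delta$. For a unit vector $x$ with $\|\Gamma x\|=\|\Gamma\|$,

$$
e^{2g}>\|e^{\tau(\Sigma+\alpha I)}x\|^2=1+\int_0^\tau\|\Gamma e^{t(\Sigma+\alpha I)}x\|^2dt\ge1+\frac{2\tau\alpha q}{d}(2-e^\delta)^2 .
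$$

This is the upper bound. The lower bound is (i). ∎

The dependence on $d$ has been proved for the laws (3). The ceiling $g/\tau$ holds much more widely, provided that the error estimate does not deteriorate with the size of the network.

By a *causal protocol* we mean any rule in which each follower uses its own past and the messages of its neighbors, and every message takes time $\tau$ to cross an edge. The rule may be nonlinear, time-varying, different for each follower and designed for the given network. Messages may have any size. The followers start from rest, with initial data independent of $v(0)$, and the leader starts transmitting at $t=0$.

**Theorem 4.3.** Let Assumptions 2.1 to 2.3 hold, with $w=0$ and $E_i=0$. Suppose that there are constants $M,\alpha>0$ such that, on every network in $\mathbb G$ with symmetric $H$, some causal protocol gives

$$
\|e(t)\|\le M\sqrt N\,e^{-\alpha t}\|v(0)\|\qquad\text{for all }t\ge0\text{ and all }v(0).\tag{9}
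$$

Then $\alpha\le g/\tau$. Conversely, for $0<\alpha<\alpha_d$, the law of Theorem 4.1 satisfies (9) with one constant $M$ on all these networks.

*Proof.* We use a finite propagation argument of the kind used for distributed optimization in [14].

Choose $\varrho\in(0,\rho)$ with $\varrho^{-2}$ rational, and put $a=c/(1+\varrho^2)$. Form layers $0,\dots,k$ of integer sizes $n_l=n_0\varrho^{-2l}$. Join every node of layer $l$ to every node of layer $l+1$, in both directions, with weight $a/n_{l+1}$. Give each node of layer $k$ the leader weight $a$.

On vectors that sum to zero in every layer, the eigenvalues of $H$ are $a$ or $c$. On vectors that are constant in every layer, $H$ acts in an orthonormal basis as a tridiagonal matrix with diagonal $(a,c,\dots,c)$ and off-diagonal entries $-a\varrho$. By Gershgorin's theorem, the whole spectrum lies in $[c-2a\varrho,c+2a\varrho]$. This interval is contained in $\mathcal I$, because

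$$\frac{2\varrho}{1+\varrho^2}<\frac{2\rho}{1+\rho^2}=\frac hc.$$

Layer $0$ is $k+1$ edges from the leader, so its outputs at $t=k\tau$ do not depend on $v(0)$. For one of the two choices $v(0)=\pm e^{-k\tau S}F^T$, we therefore have $\|e(k\tau)\|\ge\sqrt{n_0}\|F\|^2$.

Now $N\le n_0\varrho^{-2k}/(1-\varrho^2)$, and $\|e^{-k\tau S}\|$ grows at most polynomially in $k$. Letting $k\to\infty$ in (9) gives $\alpha\tau\le\log(1/\varrho)$. Finally let $\varrho\uparrow\rho$.

For the converse, let $\epsilon(t,\lambda)$ be the error of a single follower with leader weight $\lambda$. Its closed loop has no root in $\Pi_\alpha$ and depends continuously on $\lambda$. By compactness of $\mathcal I$, there is one $M$ with $|\epsilon(t,\lambda)|\le Me^{-\alpha t}\|v(0)\|$ for all $\lambda\in\mathcal I$.

For an orthonormal eigenbasis $(\ell_k)$ of $H$ with eigenvalues $\lambda_k$, we have

$$e(t)=\sum_k(\ell_k^T\mathbf 1)\,\epsilon(t,\lambda_k)\,\ell_k.$$

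Since $\sum_k(\ell_k^T\mathbf 1)^2=N$, this gives (9). ∎

## 5. Example

**(1) A sinusoidal leader.** Let $S$ have eigenvalues $\pm\jmath\omega$. By Lemma 2.1(iii),

$$\mu_1(\alpha)=e^{\alpha\tau}\big(y+\sqrt{1+y^2}\big),\qquad y=\frac{\alpha|\sin\omega\tau|}{\omega}.$$

Thus $\alpha_1$ is the unique positive solution of

$$
\alpha\tau+\operatorname{arsinh}\frac{\alpha|\sin\omega\tau|}{\omega}=g,\tag{10}
$$

while $\alpha_d=g/\tau$ for $d\ge2$. A second signal improves the rate unless the delay is a multiple of half the period. For a ramp, (10) holds with $|\sin\omega\tau|/\omega$ replaced by $\tau$.

**(2) The example of [1].** There the followers are double integrators, the leader is a ramp, and $\tau=\tau_{con}=0.5$. The eigenvalues of $H$ lie in $[1,3]$. For this interval, $1/\rho=2+\sqrt3$ and $g\approx1.317$. Equation (10) gives $\alpha_1\approx1.36$, and $\alpha_2=2g\approx2.63$.

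For the two laws of [1], Corollary 4.1 applies with $p=s^4$ and $\bar\tau=1$. In that case $\mu_1(\alpha)=e^\alpha\|e^{2\alpha U}\|$, which increases with $\alpha$. At $\alpha=0.35$, the matrix $e^{2\alpha U}$ is triangular Toeplitz with first row approximately $(1,\,0.7,\,0.945,\,1.247)$. Applying it to the vector $(0.37,\,0.53,\,0.74,\,1)^T$ shows that its norm exceeds $2.69$. Hence $\mu_1(0.35)>3.8>1/\rho$.

| Laws required to serve all spectra in $[1,3]$ | Supremum of the rates |
|---|---|
| The two laws of [1], with any gains | at most $0.35$ |
| Laws (3) with one signal | $\approx1.36$ |
| Laws (3) with two or more signals | $\approx2.63$ |
| Causal protocols satisfying (9), on symmetric networks with $E_i=0$ | $\approx2.63$ |

## 6. Conclusion

For single-input single-output followers with a common linear time-invariant law and a known uniform communication delay, we have determined the optimal regulation rate over all networks with spectrum in a given interval or disc. The plant and the input delay do not affect it. The communication delay and the spectral spread set a ceiling, and the supremum of the rates reaches this ceiling exactly when the number of signals is at least the degree of the minimal polynomial of $e^{\tau S}$. The results are worst-case statements over a class of networks. They do not give the best rate for one fixed network, and they do not cover followers with several regulated outputs or edges with unequal delays.
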